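# Weak and strong convergence of Tseng-type algorithms with vanishing step sizes for variational inequality and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Xu gave two algorithms, based on Tseng's extragradient step, for finding a fixed point of a nonexpansive mapping that also solves a monotone $\kappa$-Lipschitz variational inequality. They keep the relaxation parameters $\alpha_n$ and the step sizes $\lambda_n$ in compact subsets of $(0,1)$ and $(0,1/\kappa)$. We allow both to tend to zero. Assuming that a common solution exists, we show that the hybrid algorithm converges strongly whenever $\sum[\alpha_n\lambda_n^2(1-\kappa\lambda_n)]^2=\infty$. For nonincreasing step sizes, this condition is also necessary for convergence on all problems. For nonincreasing step sizes satisfying a slow-variation condition, and with $\limsup\alpha_n<1$, the other algorithm converges weakly on all problems if and only if $\sum\alpha_n=\infty$ and $\liminf\lambda_n^4\sum_{k<n}\alpha_k>0$. With a constant relaxation parameter in $(0,1)$, the critical power law for both algorithms is $\lambda_n\asymp n^{-1/4}$.

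## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathcal H$, and $P_C$ is the projection onto $C$. We are given a nonexpansive mapping $S:C\to C$ and a monotone, $\kappa$-Lipschitz mapping $A:C\to\mathcal H$. Thus, for $x,y\in C$,
$$\|Sx-Sy\|\le\|x-y\|,\qquad \langle Ax-Ay,x-y\rangle\ge0,\qquad\|Ax-Ay\|\le\kappa\|x-y\|.$$
Let $\mathrm{VI}(A;C)$ be the set of $x\in C$ such that $\langle Ax,z-x\rangle\ge0$ for all $z\in C$. The problem is to find a point of
$$\Omega:=\mathrm{Fix}(S)\cap\mathrm{VI}(A;C).\tag{1.1}$$

Takahashi and Toyoda [17] treated (1.1) for inverse strongly monotone $A$. Nadezhkina and Takahashi [11, 12] covered monotone Lipschitz mappings by means of Korpelevich's extragradient step. Wang and Xu [20] used Tseng's step [18] instead. Their first algorithm is
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ x_{n+1}=(1-\alpha_n)x_n+\alpha_nSP_C(y_n-\lambda_n(Ay_n-Ax_n)).\end{cases}\tag{1.2}$$
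Their second is its hybrid form, of the kind studied in [2, 13]:
$$\begin{cases}y_n=P_C(x_n-\lambda_nAx_n),\\ z_n=(1-\alpha_n)x_n+\alpha_nSP_C(y_n-\lambda_n(Ay_n-Ax_n)),\\ C_n=\{u\in C:\|z_n-u\|\le\|x_n-u\|\},\\ Q_n=\{u\in C:\langle x_n-u,x_n-x_0\rangle\le0\},\\ x_{n+1}=P_{C_n\cap Q_n}x_0.\end{cases}\tag{1.3}$$
They proved that (1.2) converges weakly and (1.3) strongly if $\Omega\ne\emptyset$ and
$$0<\liminf\alpha_n\le\limsup\alpha_n<1,\qquad 0<\liminf\lambda_n\le\limsup\lambda_n<1/\kappa.\tag{1.4}$$

Later work on Tseng's method added inertia, adaptive step sizes and wider classes of mappings; see [4, 5, 19] and the survey [7]. In the results known to us for problem (1.1) with a general monotone Lipschitz mapping, the step sizes stay away from zero. For each half of the problem, by contrast, divergence of a series is enough. Mann's iteration converges weakly if $\sum\alpha_n(1-\alpha_n)=\infty$ [14], and the proximal point algorithm does so if $\sum\lambda_n^2=\infty$ [6].

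We leave (1.2) and (1.3) unchanged and ask how far (1.4) can be relaxed. Fix $\kappa$ and sequences $\alpha_n\in(0,1]$, $\lambda_n\in(0,1/\kappa)$, and put
$$\sigma_n:=\alpha_0+\dots+\alpha_{n-1}.$$
Call $(\mathcal H,C,A,S,x_0)$ an *admissible problem* if $A$ and $S$ are as above, $\Omega\neq\emptyset$ and $x_0\in C$. Our results are as follows.

* Algorithm (1.2) converges weakly on every admissible problem if $\sum\alpha_n(1-\alpha_n)=\infty$, $\liminf\sigma_n\lambda_n^4>0$, $\limsup\lambda_n<1/\kappa$, and one of three regularity conditions holds (Theorem 3.1). For nonincreasing step sizes, the first two conditions are necessary (Theorem 3.2).
* Algorithm (1.3) converges strongly on every admissible problem if $\sum[\alpha_n\lambda_n^2(1-\kappa\lambda_n)]^2=\infty$ (Theorem 4.1). If the step sizes are nonincreasing, or satisfy the second half of (1.4), this condition is necessary (Theorem 4.2).

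Both convergence theorems include the case (1.4). Necessity is proved sequence by sequence: every parameter choice in the stated class that violates the condition fails on some admissible problem.

Theorem 3.1 uses the observation of Solodov and Svaiter [16] that Tseng's step is an inexact proximal step, together with the almost-orbit idea (see [1]). Theorem 4.1 is a short refinement of the usual argument for hybrid methods [2, 13]. Most of the work lies in the two necessity theorems. The first uses an orbit drifting along a sphere, as in the examples of Genel and Lindenstrauss [8] and Hundal [9], although here even weak convergence fails. The second exploits the fact that Tseng's step can increase distances when $A$ is nonlinear.

Section 2 collects the tools. Sections 3 and 4 treat (1.2) and (1.3), respectively.

## 2. Preliminary and notation

Replacing $A$ by $A/\kappa$ and $\lambda_n$ by $\kappa\lambda_n$, **we take $\kappa=1$ in all lemmas and proofs.** Weak convergence is written $\rightharpoonup$. For $w\in\mathbb R^2$ we put $w^\perp=(-w_2,w_1)$.

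We use the following standard facts; see [3] unless another source is given.

* If $N_C$ is the normal cone mapping, then $M:=A+N_C$ is maximal monotone and $M^{-1}(0)=\mathrm{VI}(A;C)$ [15].
* The graphs of $M$ and $I-S$ are sequentially weakly-strongly closed.
* Every monotone operator has a maximal monotone extension. The resolvent of a maximal monotone operator is firmly nonexpansive and defined everywhere.
* Suppose $(x_n)$ is Fejér monotone with respect to $\Omega$, that is, $\|x_n-u\|$ is nonincreasing for each $u\in\Omega$. If all its weak cluster points lie in $\Omega$, then $x_n\rightharpoonup\lim P_\Omega x_n$.
* A nonexpansive mapping from a subset of $\mathbb R^d$ into $\mathbb R^d$ has a nonexpansive extension to $\mathbb R^d$ (Kirszbraun [10]).

For $J_\lambda:=(I+\lambda M)^{-1}$, the resolvent identity gives
$$\|J_\mu x-J_\lambda x\|\le|1-\mu/\lambda|\,\|x-J_\lambda x\|.\tag{2.1}$$
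For $x\in C$ define
$$Y_\lambda x=P_C(x-\lambda Ax),\qquad U_\lambda x=P_C\big(Y_\lambda x-\lambda(AY_\lambda x-Ax)\big),\qquad T_n=SU_{\lambda_n},$$
$$\rho(x)=\|x-Y_1x\|,\qquad r(x)=\rho(x)+\|x-Sx\|.$$
The residuals $\rho$ and $r$ are Lipschitz continuous on $C$.

**Lemma 2.1.** *Let $x\in C$ and $0<\lambda<1$.*

(a) $\|x-Y_\lambda x\|\ge\lambda\rho(x)$, $\ \|x-J_\lambda x\|\ge\lambda\rho(x)/2$, *and* $\|x-U_\lambda x\|\le2\|x-Y_\lambda x\|$.

(b) *If $x_k\in C$, $x_k\rightharpoonup x$ and $r(x_k)\to0$, then $x\in\Omega$.*

*Proof.* (a) Put $d=x-Y_\lambda x$ and $d_1=x-Y_1x$. Monotonicity of $N_C$ gives $\langle d/\lambda-d_1,d_1-d\rangle\ge0$. Hence $(\|d\|/\lambda-\|d_1\|)(\|d\|-\|d_1\|)\le0$, which implies the first inequality. Since $J_\lambda x=P_C(x-\lambda AJ_\lambda x)$, we have $\|J_\lambda x-Y_\lambda x\|\le\|J_\lambda x-x\|$, and the second follows. The third follows from $x=P_Cx$ and the Lipschitz continuity of $A$.

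(b) Closedness of the graph of $I-S$ gives $x=Sx$. With $y_k=Y_1x_k$, we have $y_k\rightharpoonup x$, while $x_k-y_k+Ay_k-Ax_k\in My_k$ tends to $0$. Thus $0\in Mx$. ∎

**Lemma 2.2.** *Let $x,p\in C$, $0<\lambda<1$, $y=Y_\lambda x$ and $q=J_\lambda p$. Then*
$$\|U_\lambda x-q\|^2\le\|x-p\|^2+\lambda^2\|x-y\|^2-\|(x-y)-(p-q)\|^2.\tag{2.2}$$
*In particular, for $u\in\Omega$,*
$$\|SU_\lambda x-u\|^2\le\|x-u\|^2-(1-\lambda^2)\|x-y\|^2.\tag{2.3}$$

*Proof.* Let $v=y-\lambda(Ay-Ax)$. Then $x-v\in\lambda My$ and $p-q\in\lambda Mq$. So the inner product in the identity
$$\|x-p\|^2-\|v-q\|^2=2\langle(x-v)-(p-q),y-q\rangle+\|(x-y)-(p-q)\|^2-\|v-y\|^2$$
is nonnegative. Also $\|v-y\|\le\lambda\|x-y\|$ and $\|P_Cv-q\|\le\|v-q\|$. This proves (2.2). For (2.3), take $p=q=u$. ∎

**Lemma 2.3.** *Let $a_n,w_n\ge0$ satisfy $\sum w_n=\infty$, $\sum w_na_n^2<\infty$ and $|a_{n+1}-a_n|\le Kw_n$. Then $a_n\to0$.*

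*Proof.* By convexity, $a_{n+1}^3\ge a_n^3-3Kw_na_n^2$. Hence $(a_n)$ has a limit in $[0,\infty]$. The two series conditions force this limit to be $0$. ∎

## 3. Weak convergence theorem

We begin with algorithm (1.2).

**Theorem 3.1.** *Consider an admissible problem, and assume:*

(a) $\sum\alpha_n(1-\alpha_n)=\infty$ *and* $\limsup\lambda_n<1/\kappa$;

(b) $\liminf\sigma_n\lambda_n^4>0$;

(c) *at least one of the following holds:*

* (c1) $\limsup\alpha_n<1$ *and* $\liminf\lambda_n>0$;
* (c2) $\sum|\lambda_n-\lambda_{n-1}|<\infty$ *and* $\liminf\lambda_n>0$;
* (c3) $\limsup\alpha_n<1$ *and* $|\lambda_n-\lambda_{n-1}|=O(\alpha_n\lambda_n/\sigma_n)$.

*Then the iterates of (1.2) have the following properties.*

(i) *$(x_n)$ is Fejér monotone with respect to $\Omega$.*

(ii) $r(x_n)\to0$.

(iii) $x_n\rightharpoonup\lim P_\Omega x_n\in\Omega$.

*Proof.* (i) For $u\in\Omega$, (2.3) gives
$$\|x_{n+1}-u\|^2\le\|x_n-u\|^2-\alpha_n(1-\lambda_n^2)\|x_n-y_n\|^2-\alpha_n(1-\alpha_n)\|x_n-T_nx_n\|^2.\tag{3.1}$$
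This proves (i) and shows that $\sum\alpha_n\|x_n-y_n\|^2<\infty$.

(ii) Fix $m$, and define
$$p_m=x_m,\qquad p_{n+1}=(1-\alpha_n)p_n+\alpha_nSJ_{\lambda_n}p_n\quad(n\ge m).$$
By (2.2) and convexity,
$$\|x_{n+1}-p_{n+1}\|^2\le\|x_n-p_n\|^2+\alpha_n\|x_n-y_n\|^2.$$
Thus $\sup_{n\ge m}\|x_n-p_n\|^2\le\sum_{n\ge m}\alpha_n\|x_n-y_n\|^2$, which tends to $0$ as $m\to\infty$. Since $r$ is Lipschitz, it suffices to prove that $r(p_n)\to0$ for each fixed $m$.

Put $e_n=\|p_n-J_{\lambda_n}p_n\|$ and $g_n=\|p_n-SJ_{\lambda_n}p_n\|$. For $u\in\Omega$, firm nonexpansiveness gives
$$\|SJ_{\lambda_n}p_n-u\|^2\le\|p_n-u\|^2-e_n^2.\tag{3.2}$$
Arguing as in (3.1), we see that $(p_n)$, $(e_n)$ and $(g_n)$ are bounded and
$$\sum\alpha_ne_n^2<\infty,\qquad\sum\alpha_n(1-\alpha_n)g_n^2<\infty.\tag{3.3}$$
We also have
$$\lambda_n\rho(p_n)\le2e_n,\qquad\|p_n-Sp_n\|\le g_n+e_n,\qquad\|p_{n+1}-p_n\|=\alpha_ng_n.\tag{3.4}$$

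Under (c1), these relations give $\sum\alpha_nr(p_n)^2<\infty$. Lemma 2.3 with $w_n=\alpha_n$ then yields $r(p_n)\to0$.

For the other two cases, note that
$$\|p_n-SJ_{\lambda_{n-1}}p_n\|\le(1-\alpha_{n-1})g_{n-1}+\|p_n-p_{n-1}\|=g_{n-1}.$$
By (2.1),
$$g_n\le g_{n-1}+|1-\lambda_{n-1}/\lambda_n|\,e_n.\tag{3.5}$$
Under (c2), the last term is summable. So $(g_n)$ converges, and its limit is $0$ by (a) and (3.3). Under (c3), multiplying (3.5) by $\sigma_n$ gives, for some constant $K$,
$$\sigma_{n+1}g_n\le\sigma_ng_{n-1}+\alpha_n(g_n+Ke_n).$$
Summing, and using (3.3) and the Cauchy–Schwarz inequality, we get $g_n=O(\sigma_{n+1}^{-1/2})$. In view of (b), in both cases
$$g_n\to0\qquad\text{and}\qquad g_n=O(\lambda_n^2).$$

By (3.2), $e_n^2=O(g_n)$, and hence $\|p_n-Sp_n\|\to0$. Now let $w_n=\alpha_n\lambda_n^2$. By (b), eventually $w_n\ge c\,\alpha_n\sigma_n^{-1/2}$ for some $c>0$, so $\sum w_n=\infty$. By (3.3) and (3.4),
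$$\sum w_n\rho(p_n)^2<\infty,\qquad|\rho(p_{n+1})-\rho(p_n)|=O(w_n).$$
Lemma 2.3 gives $\rho(p_n)\to0$, and (ii) is proved.

(iii) This follows from (i), (ii) and Lemma 2.1(b). ∎

The next theorem shows that the fourth power in (b) is forced.

**Theorem 3.2.** *Let $(\lambda_n)$ be nonincreasing, and assume that*
$$\sum\alpha_n(1-\alpha_n)<\infty\qquad\text{or}\qquad\liminf\sigma_n\lambda_n^4=0.$$
*Then there is an admissible problem, with $C=\mathcal H$ separable and $A$ linear of rank at most two, for which the iterates of (1.2) do not converge weakly to a point of $\Omega$.*

*Proof.* Two cases can be settled in $\mathbb R^2$, with $x_0=(1,0)$ and $\Omega=\{0\}$.

* If $\sum\alpha_n(1-\alpha_n)<\infty$, take $A=0$ and $Sw=w^\perp$. Then $\|x_{n+1}\|^2=(1-2\alpha_n(1-\alpha_n))\|x_n\|^2$.
* If $\sum\alpha_n\lambda_n^2<\infty$, take $Aw=w^\perp$ and $Sw=(w_1,0)$. Then $x_{n+1}=(1-\alpha_n\lambda_n^2)x_n$.

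In neither case does $x_n$ tend to $0$. So we may assume that $\sum\alpha_n\lambda_n^2=\infty$ and $\liminf\sigma_n\lambda_n^4=0$. Then $\sigma_n\to\infty$. Put $\lambda(\sigma)=\lambda_n$ for $\sigma\in[\sigma_n,\sigma_{n+1})$.

*Step 1: time windows.* We claim that for every $\theta\in(0,1)$ there are arbitrarily large $t$ and numbers $\omega,\mu>0$ such that
$$\mu\le\theta,\qquad\omega\le\theta\mu,\qquad\mu^2\le\theta\omega,\qquad\omega^2t\le\theta,\qquad|\lambda(\cdot)-\mu|\le\theta\omega\ \text{ on }[t,t+2/\omega].\tag{3.6}$$

Let $s_0\to\infty$ along a sequence for which $s_0\lambda(s_0)^4\to0$. The numbers $c_j=2^js_0\lambda(2^js_0)$, $j\ge0$, are unbounded because $\int_0^\infty\lambda^2=\infty$. Put $c_*=\max\{c_0,\sqrt{s_0}\}$, and take the first $j\ge0$ with $c_{j+1}\ge c_*$. Then $c_j\le c_*\le c_{j+1}\le2c_j$. Hence $s=2^js_0$ and $\ell=\lambda(s)$ satisfy
$$\lambda(2s)\ge\ell/2,\qquad s\ell\to\infty,\qquad s\ell^4\le c_*^4/s_0^3\to0.$$
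Set $\omega=\min\{\theta\ell/2,\sqrt{\theta/(2s)}\}$. Then $\ell^2/\omega\to0$, $\omega s\to\infty$ and $\ell/(\omega^2s)\to0$.

The interval $[s,2s]$ contains $\lfloor\omega s/2\rfloor$ consecutive intervals of length $2/\omega$. On one of them, say $[t,t+2/\omega]$, the oscillation of $\lambda(\cdot)$ is at most $\ell/\lfloor\omega s/2\rfloor=o(\omega)$. Taking $\mu=\lambda(t)\in[\ell/2,\ell]$ proves the claim.

*Step 2: a curve.* Let $f\in C^\infty(\mathbb R)$ be even, positive on $(-\frac12,\frac12)$, zero elsewhere, nonincreasing on $[0,\infty)$, and of norm one in $L^2(\mathbb R)$. Put
$$f_\tau=f(\cdot-\tau),\qquad\chi(\tau)=\langle f_\tau,f\rangle.$$
The function $\chi$ is smooth, even, positive on $(-1,1)$ and zero elsewhere. It is nonincreasing on $[0,\infty)$, since there
$$\chi'(\tau)=-\int_0^\infty f'(u)\big(f(\tau+u)-f(\tau-u)\big)\,du\le0.$$
Also $\chi(0)=1$ and $\chi''(0)<0$. Choose $a,c\in(0,1)$ with $-\chi'(t)\ge ct$ on $[0,a]$, and let $L=\max|\chi'|\ge1$.

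Below, $K$ denotes constants depending only on $f$. Let $\delta>0$ be small, with $\delta^2\le c/4$ and $e^{-2\delta}\ge\max\{\frac12,\chi(a)\}$. Put $\delta_k=2^{-k}\delta$ for $k\ge1$. Since $\chi'(t)=o(1-t)$ as $t\uparrow1$, there are $N_k>0$ with
$$-\chi'(t)\le N_k\chi(t)+\delta_k^2(1-t)/16\qquad(|t|\le1).\tag{3.7}$$

Apply Step 1 successively with sufficiently small $\theta_k\le\delta_k$. We obtain numbers $t_k,\omega_k,\mu_k$ satisfying (3.6) with $\theta=\theta_k$, and disjoint windows $W_k=[t_k,t_k+2/\omega_k)$ in increasing order, such that
$$N_k\omega_k\le2^{-k-3}\mu_k,\qquad\mu_{k+1}\le\mu_k/2,\qquad L^2\omega_{k+1}\le\delta_k^2\omega_k/16.\tag{3.8}$$
Define step functions on $[0,\infty)$ by
$$(\omega,\varepsilon,\mu)=\begin{cases}(\omega_k,\ \delta_k\omega_k,\ \mu_k)&\text{on }W_k,\\(2\omega_k,\ 0,\ 0)&\text{on the gap preceding }W_k.\end{cases}$$
The function $\omega$ is nonincreasing. Put
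$$\tau(\sigma)=\int_0^\sigma\omega,\qquad R(\sigma)=\exp\Big(-\int_0^\sigma\varepsilon\Big)\in[e^{-2\delta},1],\qquad\tau_k=\tau(t_k)+1.$$
Then $\tau(W_k)=[\tau_k-1,\tau_k+1)$, and the $f_{\tau_k}$ are orthonormal.

Let $\mathcal H=L^2(\mathbb R)\oplus\mathbb R^2$ and $A(\phi,w)=(0,w^\perp)$. Let $u_k$ be the unit vector of $\mathbb R^2$ with polar angle $1-2^{-k}$. For $k<l$,
$$0\le\langle u_k,u_l\rangle\le1,\qquad\langle Au_k,u_l\rangle\ge2^{-k-2}.$$
The curve
$$\gamma(\tau)=f_\tau+\sum_k\chi(\tau-\tau_k)(u_k-f_{\tau_k})$$
satisfies $\|\gamma'\|,\|\gamma''\|\le K$ and
$$\langle\gamma(\tau),\gamma(\tilde\tau)\rangle=\chi(\tilde\tau-\tau)+\sum_{k\ne l}\chi(\tau-\tau_k)\chi(\tilde\tau-\tau_l)\langle u_k,u_l\rangle.\tag{3.9}$$
In particular, $\|\gamma\|=1$. Finally, with $X'$ denoting the right derivative, put
$$X(\sigma)=R(\sigma)\gamma(\tau(\sigma)),\qquad b=-X'-\mu AX=\varepsilon X-R\omega\gamma'-\mu AX.$$

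*Step 3: the set $\{(0,0)\}\cup\{(X(\sigma),b(\sigma)):\sigma\ge0\}$ is monotone.* First, $\langle b,X\rangle=\varepsilon R^2\ge0$. Now let $\sigma<\tilde\sigma$, and mark values at $\tilde\sigma$ with a tilde. Then
$$\langle b-\tilde b,X-\tilde X\rangle=E_1+R\tilde RE_2,$$
where
$$E_1=(\varepsilon-\tilde\varepsilon)\langle X,X-\tilde X\rangle+\tilde\varepsilon\|X-\tilde X\|^2,$$
$$E_2=(\omega\partial_\tau+\tilde\omega\partial_{\tilde\tau})\langle\gamma,\tilde\gamma\rangle+(\mu-\tilde\mu)\langle A\gamma,\tilde\gamma\rangle.$$
Note that $\langle X,X-\tilde X\rangle\ge R(R-\tilde R)\ge0$.

Suppose first that $\sigma$ and $\tilde\sigma$ do not lie in two different windows. Put $t=\tilde\tau-\tau$. Then $\langle A\gamma,\tilde\gamma\rangle=0$, and (3.9) gives $E_2=(\omega-\tilde\omega)|\chi'(t)|\ge0$. If $\varepsilon\ge\tilde\varepsilon$, then $E_1\ge0$ too.

Otherwise $\sigma$ lies in a gap and $\tilde\sigma$ lies in some $W_l$. In that case $\omega-\tilde\omega\ge\omega_l$ and
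$$E_1=\delta_l\omega_l\tilde R\,(\tilde R-R\chi(t)).$$
For $t\ge a$ this is nonnegative. For $t<a$ we have $R-\tilde R\le\delta t$, so $E_1\ge-\delta^2\omega_lt$, whereas $R\tilde RE_2\ge c\,\omega_lt/4$. The sum is again nonnegative.

Suppose next that $\sigma\in W_k$ and $\tilde\sigma\in W_l$ with $k<l$. Put $t=\tau-\tau_k$ and $\tilde t=\tilde\tau-\tau_l$. Since $\tilde\varepsilon\le\varepsilon/2$ and $R-\tilde R\ge\delta_k(1-t)/2$,
$$E_1\ge\delta_k^2\omega_k(1-t)/8.$$
By (3.7)–(3.9) and $\chi(t)\le L(1-t)$,
$$\begin{aligned}E_2&\ge\big[\omega_k\chi'(t)\chi(\tilde t)+\omega_l\chi(t)\chi'(\tilde t)\big]\langle u_k,u_l\rangle+2^{-k-3}\mu_k\chi(t)\chi(\tilde t)\\&\ge-\big(\delta_k^2\omega_k/16+L^2\omega_l\big)(1-t)\\&\ge-\delta_k^2\omega_k(1-t)/8.\end{aligned}$$
As $R\tilde R\le1$, monotonicity follows.

Extend the set to a maximal monotone operator $B$, and let $S=(I+B)^{-1}$. Then $S$ is nonexpansive, $0\in\Omega$, and $S(X+b)=X$.

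*Step 4: the iterates follow the curve.* Here $U_\lambda=I-\lambda A+\lambda^2A^2$ has norm at most one, so each $T_n$ is nonexpansive. Put $Z_n=X(\sigma_n)-X'(\sigma_n)$. With all functions evaluated at $\sigma_n$,
$$\|T_nZ_n-X\|\le\|U_{\lambda_n}Z_n-X-b\|=\|(\mu-\lambda_n)AX+\lambda_nAX'+\lambda_n^2A^2Z_n\|=:\beta_n.$$
If $\sigma_n$ lies in a gap, then $\beta_n=0$. If $\sigma_n\in W_k$, then $\|X'\|\le K\omega_k$, and (3.6) gives $\beta_n\le K\theta_k\omega_k$. The sum of the $\alpha_n$ with $\sigma_n\in W_k$ is at most $3/\omega_k$. Therefore $\sum\alpha_n\beta_n\le K\delta$.

The total variation of $X'$ is also at most $K\delta$. Indeed, its jumps at the ends of $W_k$ have norm at most $K\omega_k$. Elsewhere $\|X''\|\le K\omega^2$, and
$$\int_0^\infty\omega^2\le\sum_k(4\omega_k^2t_k+2\omega_k)\le6\delta.$$
The vector
$$(1-\alpha_n)Z_n+\alpha_nX(\sigma_n)-Z_{n+1}=\int_{\sigma_n}^{\sigma_{n+1}}\big(X'(\sigma_n)-X'(\sigma)\big)\,d\sigma+X'(\sigma_{n+1})-X'(\sigma_n)$$
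has norm at most $2v_n$, where $v_n$ is the variation of $X'$ on $[\sigma_n,\sigma_{n+1}]$. Hence
$$\|x_{n+1}-Z_{n+1}\|\le\|x_n-Z_n\|+\alpha_n\beta_n+2v_n.$$
Starting from $x_0=Z_0$, we obtain $\|x_n-X(\sigma_n)\|\le K\delta$ for all $n$.

For each $k$, some $n$ satisfies $|\tau(\sigma_n)-\tau_k|\le\omega_k$. Since $\gamma(\tau_k)=u_k$, for this $n$ we have $\|x_n-u_k\|\le K\delta<\frac12$, provided $\delta$ is small. So the $\mathbb R^2$-component of $x_n$ does not tend to zero. This completes the proof, because $\Omega\subset\ker A=L^2(\mathbb R)\oplus\{0\}$. ∎

**Remark 3.3.** Condition (b) is an infinite-dimensional phenomenon. Suppose that $\limsup\alpha_n<1$, $\limsup\lambda_n<1/\kappa$ and $\sum\alpha_n\lambda_n^2=\infty$. Then (3.1) and Lemma 2.1(a) give $\sum\alpha_n\lambda_n^2r(x_n)^2<\infty$, so $\liminf r(x_n)=0$. If $\dim\mathcal H<\infty$, Fejér monotonicity now implies convergence to a point of $\Omega$.

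## 4. Strong convergence theorem

We turn to algorithm (1.3). Its convergence theorem needs no regularity of the parameters.

**Theorem 4.1.** *Consider an admissible problem, put $D=\|x_0-P_\Omega x_0\|$, and assume that*
$$\sum_n\big[\alpha_n\lambda_n^2(1-\kappa\lambda_n)\big]^2=\infty.\tag{4.1}$$
*Then the iterates of (1.3) have the following properties, of which the first two do not require (4.1).*

(i) *$(x_n)$ is well defined, and $\Omega\subset C_n\cap Q_n$.*

(ii) $\|x_n-x_0\|^2+\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2\le D^2$.

(iii) $\liminf r(x_n)=0$.

(iv) $x_n\to P_\Omega x_0$.

*Proof.* (i) The sets $C_n$ and $Q_n$ are closed and convex, and $\Omega\subset C_n$ by (2.3). We have $Q_0=C$. If $\Omega\subset C_n\cap Q_n$, then $x_{n+1}$ exists, and the variational characterization of the projection gives $C_n\cap Q_n\subset Q_{n+1}$.

(ii) The first inequality expresses $x_{n+1}\in Q_n$. The second follows from (i).

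(iii) Put $g_n=\|x_n-T_nx_n\|$ and $u=P_\Omega x_0$. Since $x_{n+1}\in C_n$,
$$\alpha_ng_n=\|z_n-x_n\|\le2\|x_{n+1}-x_n\|.$$
Thus $\sum\alpha_n^2g_n^2\le4D^2$. By (4.1), $g_n/(\lambda_n^2(1-\lambda_n))\to0$ along a subsequence. Lemma 2.1(a) and (2.3) give
$$(1-\lambda_n^2)\lambda_n^2\rho(x_n)^2\le(1-\lambda_n^2)\|x_n-y_n\|^2\le2\|x_n-u\|g_n\le4Dg_n.$$
Along the subsequence, therefore, $\rho(x_n)\to0$ and $\|x_n-Sx_n\|\le g_n+2\|x_n-y_n\|\to0$.

(iv) By (iii) and Lemma 2.1(b), some weak cluster point of $(x_n)$ lies in $\Omega$. Weak lower semicontinuity of the norm and (ii) give $\|x_n-x_0\|\uparrow D$. Since $u\in Q_n$,
$$\|x_n-u\|^2\le D^2-\|x_n-x_0\|^2\to0.\qquad∎$$

The converse below covers all nonincreasing step sizes and all step sizes bounded away from zero.

**Theorem 4.2.** *Assume:*

(a) *there is $\Lambda\ge1$ such that $\lambda_m\le\Lambda\lambda_n$ whenever $m\ge n$;*

(b) $\sum\alpha_n^2\lambda_n^4<\infty$.

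*Then there is an admissible problem in $\mathbb R^9$, with $C$ a polyhedral cone and $A$ piecewise affine, for which the iterates of (1.3) satisfy $\inf_n\operatorname{dist}(x_n,\Omega)>0$.*

*Proof.* We construct $A$ so that $U_\lambda$ slightly expands a small disc. The expansion leaves room for a nonexpansive $S$ that makes the iterates circle around an axis instead of advancing along it.

In this proof $\bar\lambda$ and $\eta$ are sufficiently small positive absolute constants. The constants in $O(\cdot)$ are absolute and independent of $\bar\lambda$ and $\eta$.

*Step 1: the mapping $A$.* Write points of $\mathbb R^9$ as $(h,w,\nu,s,p)$, where $h,\nu,s\in\mathbb R$, $w\in\mathbb R^2$ and $p=(p_j^\pm)_{j=1,2}\in\mathbb R^4$. Let $C=\{p\ge0\}$. For $t\ge0$ put
$$\psi(v,t)=\min_{u\in\mathbb R}\big\{t|u|+\tfrac12(v-u)^2\big\}.$$
This function is convex in $v$ and concave in $t$, with
$$\partial_v\psi=\max\{-t,\min\{v,t\}\},\qquad\partial_t\psi=(|v|-t)_+.$$
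Define
$$\Phi=\sum_{j,\pm}\psi(2s\pm w_j,p_j^\pm),\qquad A=\big(0,\ \nabla_w\Phi,\ -s,\ \nu-1+\partial_s\Phi,\ -\nabla_p\Phi\big).$$
Then $A$ is the sum of the saddle operator of a convex-concave function and a skew affine mapping, so it is monotone on $C$. It is piecewise affine and $L$-Lipschitz for an absolute constant $L$. It vanishes at $x^*=(h^*,0,1,0,0)$ for every $h^*$.

The operator of our problem will be $cA$, with $0<c\le1/L$ small. Using $cA$ with steps $\lambda_n$ is the same as using $A$ with steps $c\lambda_n$. We may therefore work with $A$ and assume that
$$\lambda_n\le\bar\lambda,\qquad\Lambda^2\sum\alpha_n^2\lambda_n^4\le1.\tag{4.2}$$

Identify $V=\{(h,w,0,0,0)\}\subset C$ with $\mathbb R^3$. The $s$-component of $A$ equals $-1$ on $V$ and vanishes on $\mathrm{VI}(A;C)$. These two sets are thus at distance at least $1/L$. It suffices to keep all iterates in $V$.

*Step 2: expansion by $U_\lambda$.* Let $\mathcal D$ be the set of pairs $(x,\lambda)$ with
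$$x=(h,w)\in V,\qquad0\le h\le7,\qquad\|w\|\le7\bar\lambda,\qquad0<\lambda\le\bar\lambda.$$
For such a pair, let $\zeta$ be the projection of $w$ onto the disc of radius $\lambda/10$ centred at $0$.

Take two pairs in $\mathcal D$ with $\lambda\ge\lambda'$, and write $\Delta h=h-h'$, and so on. We claim that
$$\Gamma:=\|U_\lambda x-U_{\lambda'}x'\|^2-|\Delta h|^2\ge(1+\lambda^2/2)\|\Delta\zeta\|^2+|\Delta\lambda|^2/8.\tag{4.3}$$

The point $y=x-\lambda Ax$ equals $(h,w,0,\lambda,p)$ with $p_j^\pm=\lambda|w_j|$. Both $y$ and $x-\lambda Ay$ lie in $C$. Hence
$$U_\lambda x=x-\lambda Ay=(h,w,0,\lambda,0)-\lambda(Ay-A(0)).$$
The last term has zero $h$-component, is independent of $h$, and is $O(\bar\lambda)$-Lipschitz in $(w,\lambda)$. Consequently
$$\Gamma\ge\tfrac12\big(\|\Delta w\|^2+|\Delta\lambda|^2\big).\tag{4.4}$$

Suppose that $\|w\|>\lambda$ or $\|w'\|>\lambda'$. Then
$$\|\Delta\zeta\|\le\tfrac14\big(\|\Delta w\|+|\Delta\lambda|\big).\tag{4.5}$$
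To check this symmetric inequality, we may assume $\|w\|>\lambda$, disregarding the order of $\lambda$ and $\lambda'$. If $\|w'\|\ge\lambda'/10$, then $\|\Delta\zeta\|\le(2\|\Delta w\|+|\Delta\lambda|)/10$. If $\|w'\|<\lambda'/10$, then $\|\Delta\zeta\|\le0.2(\lambda+|\Delta\lambda|)$, while $\|\Delta w\|+|\Delta\lambda|\ge0.9(\lambda+|\Delta\lambda|)$. This proves (4.5), and (4.3) follows from (4.4) and (4.5).

Suppose instead that $\|w\|\le\lambda$ and $\|w'\|\le\lambda'$. Then $2\lambda\pm w_j\ge\lambda|w_j|$, and the $w$-, $s$- and $p_j^\pm$-components of $U_\lambda x$ are
$$w,\qquad\lambda-4\lambda^2(|w_1|+|w_2|),\qquad\lambda(2\lambda\pm w_j-\lambda|w_j|).$$
The $p$-components contribute to $\Gamma$ at least
$$2\|\lambda w-\lambda'w'\|^2\ge\lambda^2\|\Delta w\|^2-2\bar\lambda^2|\Delta\lambda|^2.$$
The $s$-components differ by $\Delta\lambda+O(\bar\lambda|\Delta\lambda|+\lambda^2\|\Delta w\|)$. For small $\bar\lambda$, it follows that
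$$\Gamma\ge(1+\lambda^2/2)\|\Delta w\|^2+|\Delta\lambda|^2/4.$$
Finally, $\|\zeta\|=\min\{\|w\|,\lambda/10\}$, so the law of cosines gives $\|\Delta\zeta\|^2\le\|\Delta w\|^2+|\Delta\lambda|^2/100$. This proves (4.3).

*Step 3: the mapping $S$.* Let $b\in\mathbb R^2$ with $\|b\|\le1$; it will be chosen in Step 4. Put
$$\varphi(h)=\min\{1,(h-2)_+\},\qquad N(h,\zeta)=\frac{\zeta+(1-h)_+b}{\max\{1,h\}}.$$
Define $F:\mathcal D\to V$ by
$$F(x,\lambda)=(h,\zeta)+\eta\lambda^2(8-h)\big(1,N(h,\zeta)\big)+\eta\lambda\varphi(h)(0,\zeta^\perp).$$

For two pairs as in Step 2, set $a_1=\lambda|\Delta h|$, $a_2=\lambda\|\Delta\zeta\|$ and $a_3=|\Delta\lambda|$. Since $\|\zeta'\|\le\lambda$, we have $\Delta F=(\Delta h,\Delta\zeta)+\eta(G_1,G_2)$ with
$$G_1=-\lambda^2\Delta h+O(\lambda a_3),\qquad G_2=\lambda\varphi(h)(\Delta\zeta)^\perp+O\big(\lambda(a_1+a_2+a_3)\big).$$
Expanding the square and using Young's inequality,
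$$\begin{aligned}\|\Delta F\|^2-|\Delta h|^2-\|\Delta\zeta\|^2&\le\eta\big(-a_1^2+O(a_2^2+a_3^2)\big)+O\big(\eta^2(a_1^2+a_2^2+a_3^2)\big)\\&\le a_2^2/2+a_3^2/8\end{aligned}$$
for small $\eta$, uniformly in $b$. By (4.3), $\|\Delta F\|\le\|U_\lambda x-U_{\lambda'}x'\|$.

The $\nu$-component of $U_\lambda x$ is $\lambda^2$. So, for $h^*\ge8$,
$$\|U_\lambda x-x^*\|^2\ge(h^*-h)^2+1-2\lambda^2,$$
$$\|F(x,\lambda)-x^*\|^2\le(h^*-h)^2+1-\eta\lambda^2(h^*-8)+O(\lambda^2).$$
For large $h^*$, the assignment $U_\lambda x\mapsto F(x,\lambda)$, $x^*\mapsto x^*$ is therefore well defined and nonexpansive. Extend it by Kirszbraun's theorem and compose with $P_C$. We obtain a nonexpansive $S:C\to C$ with $x^*\in\Omega$ and
$$SU_\lambda x=F(x,\lambda)\qquad\text{on }\mathcal D.$$

*Step 4: the first iterates.* Let $x_0=0$. Suppose that $(x_n,\lambda_n)\in\mathcal D$. Drop the index $n$, write $x^+=x_{n+1}$, and put $d=F(x,\lambda)-x$. The inequalities defining $C_n$ and $Q_n$ read
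$$\langle d,u-x\rangle\ge\alpha\|d\|^2/2,\qquad\langle x,u-x\rangle\ge0.\tag{4.6}$$
Their solution of least norm in $\mathbb R^9$ is a nonnegative combination of $x$ and $d$. It lies in $V\subset C$, so it equals $x^+$:
$$x^+=ax+td,\qquad a,t\ge0.\tag{4.7}$$

Define $\bar h_0=0$ and $\bar h_{n+1}=\bar h_n+\alpha_n\eta\lambda_n^2(8-\bar h_n)/2$. Let $n_0\le\infty$ be the first index with $\bar h_n>2$, and choose
$$b=\Big(\tfrac1{30}\inf_{n\le n_0}\lambda_n,\ 0\Big).$$
Then $x_n=\bar h_n(1,b)$ for $n\le n_0$. Indeed, if this holds for some $n<n_0$, then $\zeta=w$, $N=b$ and $\varphi=0$. Hence $d=\eta\lambda^2(8-h)(1,b)$ and $x^+=x+\alpha d/2$. If $n_0=\infty$, the proof is complete.

*Step 5: the remaining iterates.* Let $n_0<\infty$. We prove by induction that, for $n\ge n_0$, the point $x_n=(h_n,w_n)$ lies in $V$, that $h_n>0$, and that $v_n=w_n/h_n$ satisfies
$$2\le\|x_n\|\le6,\qquad\tfrac1{100}\min_{k\le n}\lambda_k\le\|v_n\|\le\bar\lambda.\tag{4.8}$$
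This holds at $n_0$, and $\|x_{n_0}\|<4$.

Assume it holds up to $n$. Then $(x,\lambda)\in\mathcal D$, $h\ge0.9\|x\|>1$ and $\|x^+\|\ge\|x\|\ge2$. Put
$$e=(\|w\|-\lambda/10)_+,\qquad\hat w=w/\|w\|,\qquad q=\eta\lambda^2(8-h)/h,\qquad I=\|x^+\|^2-\|x\|^2.$$
The definition of $F$ gives
$$d=qx+(0,\xi),\qquad\xi=-(1+q)e\hat w+\eta\lambda\varphi(h)\zeta^\perp,$$
and therefore
$$\|d+(0,e\hat w)\|\le9\eta\lambda^2,\qquad\|\xi+e\hat w\|\le\eta\lambda^2.\tag{4.9}$$
By (4.7), $h^+=(a+tq)h>0$ and
$$v^+=v+(t/h^+)\,\xi.\tag{4.10}$$

Let $d_0$ be the component of $d$ orthogonal to $x$. Then $\|d_0\|\ge\|\xi\|h/\|x\|\ge0.9\|\xi\|$. If $\xi\neq0$, put $t_0=\alpha\|d\|^2/(2\|d_0\|^2)$. The point $x+t_0d_0$ satisfies both constraints in (4.6) with equality, so
$$I\le t_0^2\|d_0\|^2=\frac{\alpha^2\|d\|^4}{4\|d_0\|^2}.\tag{4.11}$$
We distinguish two kinds of steps.

*First kind: $e\le100\eta\lambda^2$.* Here $\|d\|=O(\eta\lambda^2)$ and, for small $\bar\lambda$,
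$$\langle d,x\rangle=q\|x\|^2-(1+q)e\|w\|\ge\eta\lambda^2.$$
The point $\big(1+\alpha\|d\|^2/(2\langle d,x\rangle)\big)x$ satisfies (4.6). Thus $\|x^+-x\|^2\le I=O(\eta\lambda^2)$. For small $\eta$ this gives
$$\|v^+-v\|=O(\sqrt I),\qquad\|v^+-v\|\le\lambda/150.$$
Since $\|v\|\le\lambda/2$, we get $\|v^+\|\le\bar\lambda$. If $e=0$, then $\xi\perp v$, so $\|v^+\|\ge\|v\|$. If $e>0$, then $\|v\|\ge\lambda/60$, so $\|v^+\|\ge\lambda/100$. The bounds on $v$ in (4.8) are therefore preserved. Since $\langle v,\xi\rangle\le0$, we also have
$$\|v^+\|^2\le\|v\|^2+O(I).\tag{4.12}$$

If moreover $\|x\|\ge4$, then $\varphi(h)=1$. Assumption (a) and (4.8) give $\|\zeta\|\ge\lambda/(100\Lambda)$, whence $\|\xi\|\ge\eta\lambda^2/(100\Lambda)$. By (4.11),
$$I=O(\eta^2\Lambda^2\alpha^2\lambda^4).\tag{4.13}$$

*Second kind: $e>100\eta\lambda^2$.* By (4.9), $\|d\|\le1.09e$ and $0.99e\le\|\xi\|\le1.01e$. Hence $\alpha/2\le t_0\le3\alpha/4$. As $\|d\|=O(\bar\lambda)$, the point
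$$x+t_0d_0=\big(1-t_0\langle d,x\rangle/\|x\|^2\big)x+t_0d$$
is a positive combination of $x$ and $d$. Both constraints are active there, so this point is $x^+$, and $t=t_0$.

We have $0.99h\le h^+\le7$, so (4.10) gives $\|v^+-v\|\le0.8e/h$. Consequently
$$\|v^+\|\ge(\|w\|-e)/h\ge\lambda/60.$$
Using $e/h\le\|v\|$ and $\langle v,\xi\rangle\le-e\|v\|$, we also get
$$\|v^+\|^2\le\|v\|^2-(t/h^+)\,e\|v\|\le\|v\|^2-\alpha e^2/84.$$
The bounds on $v$ are again preserved, and
$$I\le\alpha e^2\le84\big(\|v\|^2-\|v^+\|^2\big).\tag{4.14}$$

It remains to prove that $\|x_{n+1}\|\le6$. Both kinds of steps have $I\le1$, so we may assume $\|x_n\|\ge4$. Let $m\le n$ be the first index with $\|x_m\|\ge4$; then $\|x_m\|^2\le17$.

Let $\Sigma_1$ and $\Sigma_2$ be the sums of the increments $I$ over the steps $m,\dots,n$ of the first and second kind. By (4.2) and (4.13), $\Sigma_1=O(\eta^2)$. Telescoping (4.12) and (4.14) gives $\Sigma_2\le84\bar\lambda^2+O(\Sigma_1)$. Hence
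$$\|x_{n+1}\|^2\le17+\Sigma_1+\Sigma_2\le18.$$
This closes the induction. All iterates lie in $V$, as required. ∎

Combining the four theorems gives the following characterizations.

**Corollary 4.3.** *In each statement, "converges" means "converges to a point of $\Omega$ for every admissible problem".*

(i) *Let $(\lambda_n)$ be nonincreasing or satisfy the second half of (1.4). Then (1.3) converges strongly if and only if $\sum\alpha_n^2\lambda_n^4=\infty$.*

(ii) *Let $(\lambda_n)$ be nonincreasing, and assume that $\lim\lambda_n>0$ or that (c3) holds. Then (1.2) converges weakly if and only if $\sum\alpha_n(1-\alpha_n)=\infty$ and $\liminf\sigma_n\lambda_n^4>0$.*

(iii) *Let $\alpha_n=\alpha(n+1)^{-a}$ and $\lambda_n=\lambda(n+1)^{-b}$, where $0<\alpha<1$, $0<\lambda<1/\kappa$ and $a,b\ge0$. Then (1.2) converges weakly if and only if $a+4b\le1$, and (1.3) converges strongly if and only if $2a+4b\le1$.*

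*Proof.* Statement (i) follows from Theorems 4.1 and 4.2, and (ii) from Theorems 3.1 and 3.2. The claim about (1.3) in (iii) is a case of (i).

For (1.2), suppose first that $a<1$. Then $\sigma_n\asymp n^{1-a}$ and (c3) holds, so (ii) applies. If $a=1$ and $b=0$, (ii) applies as well. In all remaining cases $\sum\alpha_n<\infty$ or $\sigma_n\lambda_n^4\to0$, and Theorem 3.2 applies. ∎

**Remark 4.4.** Neither algorithm has the larger parameter range. With constant $\lambda_n$ and $\alpha_n=1/(n+2)$, algorithm (1.2) always converges weakly, but its hybrid form can fail in $\mathbb R^9$. With $\alpha_n=1/2$ and $\kappa\lambda_n=((n+2)\log(n+2))^{-1/4}$, the hybrid form always converges strongly, but (1.2) can fail.

**Remark 4.5.** In all our examples $y_n=x_n-\lambda_nAx_n$, so Tseng's step coincides with Korpelevich's step $P_C(x_n-\lambda_nAy_n)$. Theorems 3.2 and 4.2 therefore also hold for the algorithms of Nadezhkina and Takahashi [11, 12]. We have not determined the exact conditions for arbitrarily oscillating step sizes, nor for step sizes approaching $1/\kappa$.

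## References

1. F. Alvarez and J. Peypouquet, Asymptotic almost-equivalence of Lipschitz evolution systems in Banach spaces, *Nonlinear Anal.* 73 (2010), 3018–3033.
2. H. H. Bauschke and P. L. Combettes, A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces, *Math. Oper. Res.* 26 (2001), 248–264.
3. H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.
4. R. I. Boţ, E. R. Csetnek and P. T. Vuong, The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces, arXiv:1808.08084.
5. R. I. Boţ, M. Sedlmayer and P. T. Vuong, A relaxed inertial forward-backward-forward algorithm for solving monotone inclusions with application to GANs, arXiv:2003.07886.
6. H. Brézis and P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.* 29 (1978), 329–345.
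7. P. L. Combettes, The geometry of monotone operator splitting methods, arXiv:2310.08443.
8. A. Genel and J. Lindenstrauss, An example concerning fixed points, *Israel J. Math.* 22 (1975), 81–86.
9. H. S. Hundal, An alternating projection that does not converge in norm, *Nonlinear Anal.* 57 (2004), 35–61.
10. M. D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, *Fund. Math.* 22 (1934), 77–108.
11. N. Nadezhkina and W. Takahashi, Weak convergence theorem by an extragradient method for nonexpansive mappings and monotone mappings, *J. Optim. Theory Appl.* 128 (2006), 191–201.
12. N. Nadezhkina and W. Takahashi, Strong convergence theorem by a hybrid method for nonexpansive mappings and Lipschitz-continuous monotone mappings, *SIAM J. Optim.* 16 (2006), 1230–1241.
13. K. Nakajo and W. Takahashi, Strong convergence theorems for nonexpansive mappings and nonexpansive semigroups, *J. Math. Anal. Appl.* 279 (2003), 372–379.
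14. S. Reich, Weak convergence theorems for nonexpansive mappings in Banach spaces, *J. Math. Anal. Appl.* 67 (1979), 274–276.
15. R. T. Rockafellar, On the maximality of sums of nonlinear monotone operators, *Trans. Amer. Math. Soc.* 149 (1970), 75–88.
16. M. V. Solodov and B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, *Set-Valued Anal.* 7 (1999), 323–345.
17. W. Takahashi and M. Toyoda, Weak convergence theorems for nonexpansive mappings and monotone mappings, *J. Optim. Theory Appl.* 118 (2003), 417–428.
18. P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, *SIAM J. Control Optim.* 38 (2000), 431–446.
19. V. A. Uzor, T. O. Alakoya and O. T. Mewomo, Strong convergence of a self-adaptive inertial Tseng's extragradient method for pseudomonotone variational inequalities and fixed point problems, *Open Math.* 20 (2022), 234–257.
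20. F. Wang and H.-K. Xu, Weak and strong convergence theorems for variational inequality and fixed point problems with Tseng's extragradient method, *Taiwanese J. Math.* 16 (2012), 1125–1136.
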